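# A Short Proof of Asymptotic Optimality for Generative Newsvendor Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a retailer who chooses a price and an order quantity by maximizing average profit over demands drawn from a trained conditional generator. Gong, Liu and Zhang (2024) showed that this decision is asymptotically optimal on any finite price grid. We give a proof that consists of one averaging step. The error in estimated sales is small on average over features, price and order quantity, and it is Lipschitz in all three, so it is small at every point and uniformly in the order. No quantile convergence, uniform law of large numbers or probability-metric duality is needed. Two of the original hypotheses are dropped, and convergence in probability is strengthened to convergence in mean. The companion results follow from the same bound, except that convergence of the order quantity itself needs a unique optimal order, as a counterexample shows.

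## 1. Introduction

The newsvendor model weighs the cost of unsold stock against the cost of lost sales. When demand depends on observed features and on the seller's own price, its distribution must be learned as a function of both. Gong, Liu and Zhang (2024), henceforth GLZ, do this with a conditional deep generative model and then optimize over generated demands. They treat two problems:

- **Inventory at a given price.** Features and price are fixed, and the order quantity is chosen.
- **Joint pricing and inventory.** Features are fixed, and both price and order quantity are chosen.

Their main result, Theorem 3, says that the joint decision is asymptotically optimal on every finite price grid.

A proof faces two obstacles. First, the generator is assumed accurate only on average over historical features and prices, whereas the conclusion concerns one feature vector and finitely many prices. That set may have probability zero. Second, the order is computed from the same draws that estimate its profit, so convergence at each fixed order is not enough.

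In this paper, we remove both obstacles in one step by treating the order quantity as another coordinate over which to average. At a fixed feature vector, price and order, the estimation error is that of a sample mean. Because the error is Lipschitz, its value at any point is at most its average over a small box plus a term proportional to the box's width. This gives Lemma 1, and the main theorem follows in three inequalities. Appendices A.1 and A.2 contain the whole proof.

### 1.1. Literature Review

#### 1.1.1. Feature-Based Newsvendor and Pricing

Petruzzi and Dada (1999) review the price-setting newsvendor. Ban and Rudin (2019) and Bertsimas and Kallus (2020) study decisions learned from features. Newsvendor regret is commonly bounded through distribution functions, using the Kolmogorov or Wasserstein distance (Besbes et al. 2022) or the Dvoretzky–Kiefer–Wolfowitz inequality (Chen and Ma 2024). Sun and Yu (2026) allow decision-dependent uncertainty with additive noise and obtain consistency through a uniform law of large numbers. Our argument needs none of these tools.

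#### 1.1.2. Deep Generative Models

The closest work is GLZ, to whom the model, the algorithms and the theorems are due. Their accuracy assumption is modeled on a result of Zhou et al. (2023). Hong et al. (2026) bound the regret of generative methods in convex problems by a learning error plus a sampling error, a split that we also use. Xie et al. (2026) bound regret by twice the largest error in the objective, a standard step in sample average approximation (Shapiro 2003) that we also use. In these two papers the context is random and the decision does not affect the outcome distribution. Here the price does affect it.

#### 1.1.3. Uniform Convergence

Bounding a Lipschitz function by its integral and its Lipschitz constant is classical, as is the use of equicontinuity to obtain uniform convergence (Newey 1991). Bénézet et al. (2024) exploit the Lipschitz dependence of the error on the covariate in estimating conditional distributions. We claim none of these devices. Our contribution is to average over features, price and order together, which leaves no separate uniform convergence result to prove.

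### 1.2. Organization

Section 2 sets up the problem and Section 3 describes the generative decisions. Section 4 states the assumptions and results, and Section 5 concludes with an extension. The proofs are in the appendices.

## 2. Preliminaries: Newsvendor and Pricing

Let $c\ge 0$ be the unit cost and $s<c$ the unit salvage value. With demand $d$, price $p$ and order $q\ge0$, the profit is
$$
\Pi(d,p,q)=p\min(q,d)+s(q-d)^+-cq=(p-s)\min(q,d)-(c-s)q. \tag{1}
$$

Features lie in $\mathcal X\subset\mathbb R^k$ and prices in $\mathcal P\subset[0,p_{\max}]$. We write $z=(x,p)\in\mathcal Z:=\mathcal X\times\mathcal P$ and $\kappa:=\sup_{p\in\mathcal P}|p-s|$.

Given $z$, demand has density $f(\cdot\mid z)$ and is distributed as $G^*(z,\eta)$, where $\eta\sim\mathcal N(0,I_r)$. The expected profit is
$$
\pi(z,q)=\mathbb E\,\Pi(G^*(z,\eta),p,q).
$$
Let $Q^*(z)$ be the set of maximizers of $\pi(z,\cdot)$, and let $q^*(z)$ be its smallest element. For $p\ge c$, this is the demand quantile at level $\rho(p)=(p-c)/(p-s)$.

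## 3. Conditional Generative Solutions

A generator $\hat G_n$ is trained on historical data $S_n$. Given $S_n$, the variable $\hat G_n(z,\eta)$ has density $\hat f_n(\cdot\mid z)$. To evaluate a price, draw $M$ independent copies $\eta_1,\dots,\eta_M$ of $\eta$, independently of $S_n$, and set
$$
\hat\pi(z,q)=\frac1M\sum_{m=1}^M\Pi(\hat G_n(z,\eta_m),p,q).
$$
Different prices may use the same batch of draws or different batches.

The inventory decision $\hat q(z)$ maximizes $\hat\pi(z,\cdot)$. For $p>c$, GLZ take the $\lceil M\rho(p)\rceil$-th smallest generated demand. Given a finite grid $\tilde{\mathcal P}\subset\mathcal P$, the joint decision $(\tilde p(x),\tilde q(x))$ maximizes $\hat\pi(x,p,q)$ over $\tilde{\mathcal P}\times[0,\infty)$. Generators are jointly measurable, and ties may be broken in any measurable way.

## 4. Theoretical Results

Let $\mu$ be the historical distribution of the feature–price pair.

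**Assumption 1.** With $Z\sim\mu$ independent of $S_n$,
$$
\tau_n:=\mathbb E\int\big|\hat f_n(y\mid Z)-f(y\mid Z)\big|\,dy\longrightarrow0 .
$$

**Assumption 2.** The support of $\mu$ is $\mathcal Z$. Thus every ball centered in $\mathcal Z$ has positive $\mu$-measure.

**Assumption 3.** There are constants $C,L>0$ such that $G^*$ and every realization of every $\hat G_n$ satisfy
$$
0\le G(z,t)\le C,\qquad |G(z,t)-G(z',t)|\le L\|z-z'\|
$$
for all $z,z'\in\mathcal Z$ and $t\in\mathbb R^r$.

These are the assumptions of GLZ with two conditions deleted: that $\mu$ has a continuous density, and that the demand densities are uniformly bounded. Discrete prices and numerically coded categorical features are therefore covered. Assumptions 1–3 are in force throughout this section. By (1), the continuous functions $\pi(z,\cdot)$ and $\hat\pi(z,\cdot)$ are strictly decreasing on $[C,\infty)$. Their maximizers therefore exist and lie in $[0,C]$.

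All limits are taken as $\min(n,M)\to\infty$. This covers every choice $M=M(n)\to\infty$. By Markov's inequality, convergence in mean in this sense also implies the iterated convergence in probability used by GLZ, $\lim_n\limsup_M\mathbb P(|\cdot|>\epsilon)=0$.

Our results rest on one estimate.

**Lemma 1.** *Let $H(z)=\sup_{q\ge0}|\hat\pi(z,q)-\pi(z,q)|$ and $m_\delta(z)=\mu\{z':\|z'-z\|\le\delta/L\}$. For every $z\in\mathcal Z$ and $\delta\in(0,C]$,*
$$
\mathbb E H(z)\le\kappa\left[2\delta+\frac{C^2\,(\tau_n+M^{-1/2})}{\delta\,m_\delta(z)}\right]. \tag{2}
$$
*In particular, $\mathbb EH(z)\to0$.*

We number the remaining results as GLZ do. The first concerns inventory at a given price.

**Theorem 1.** *Fix $z=(x,p)\in\mathcal Z$.*

*(a) The regret $R(z)=\pi(z,q^*(z))-\pi(z,\hat q(z))$ tends to zero in mean.*

*(b) The distance from $\hat q(z)$ to $Q^*(z)$ tends to zero in probability. Hence $\hat q(z)\to q^*(z)$ in probability if the optimal order is unique.*

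*(c) The optimal order is unique if $p>c$ and $t\mapsto G^*(z,t)$ is continuous.*

Since $R$ is uniformly bounded, part (a) also shows that the regret averaged over features vanishes. GLZ state $\hat q(z)\to q^*(z)$ without an explicit uniqueness condition. If their notation for the maximizer is read as presupposing uniqueness, part (b) gives their claim. Otherwise the claim is false, as the following example shows.

**Example 1.** Let $s=0$, $c=1$ and $r=1$, and let $\mu$ be uniform on $[0,1]\times[1,3]$. With $\Phi$ the standard normal distribution function, put
$$
G^*(z,t)=2\Phi(t)+\mathbf 1\{t>0\},\qquad \hat G_n(z,t)=2\Phi(t)+\min\{1,(1+nt)^+\}.
$$
Both generators take values in $(0,3)$ and are constant in $z$. Their densities are at most $1/2$, since each is $2\Phi$ plus a nondecreasing function. They agree outside $(-1/n,0]$, so $\tau_n\le2\,\mathbb P(-1/n<\eta\le0)\to0$. Thus all the assumptions of GLZ hold.

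At $p=2$ the critical level is $1/2$. Demand is uniform on $(0,1]\cup(2,3)$, so $q^*=1$. The order $\hat q$ is a sample median, and it exceeds $2$ whenever more than half of the $\eta_m$ are positive. For every $n$, the probability of this event tends to $1/2$ as $M\to\infty$.

The second result concerns profit estimation.

**Theorem 2.** *For every $z\in\mathcal Z$ and $q\ge0$, we have $\hat\pi(z,q)\to\pi(z,q)$ and $\hat\pi(z,\hat q(z))\to\pi(z,q^*(z))$ in mean.*

We now state the main theorem. It requires no uniqueness, and its proof uses neither Theorem 1 nor Theorem 2.

**Theorem 3.** *For every $x\in\mathcal X$ and every nonempty finite grid $\tilde{\mathcal P}\subset\mathcal P$,*
$$
0\le\max_{p\in\tilde{\mathcal P},\,q\ge0}\pi(x,p,q)-\pi(x,\tilde p(x),\tilde q(x))\le2\sum_{p\in\tilde{\mathcal P}}H(x,p).
$$
*The optimality gap therefore tends to zero in mean and in probability.*

To compare a grid with the full price set, we discard prices below cost, which cannot earn a positive profit.

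**Corollary 1.** *Suppose $\mathcal P\subset[c,p_{\max}]$. For each $\epsilon>0$ there is a grid, independent of $x$, with at most*
$$
J=\max\big\{1,\lceil L(p_{\max}-c)^2/\epsilon\rceil\big\}
$$
*points and the following property. For every $x$, the profit $\pi(x,\tilde p(x),\tilde q(x))$ converges in mean to a number no smaller than $\sup_{p\in\mathcal P,\,q\ge0}\pi(x,p,q)-\epsilon$.*

The grid bound of GLZ is $N=p_{\max}\big(2C+(2p_{\max}-c-s)L\big)/\epsilon$. Since $N\ge2L(p_{\max}-c)^2/\epsilon$, we have $J\le N$ whenever $N\ge1$, that is, whenever their bound allows a nonempty grid.

### 4.1. Proof Comparison

GLZ proceed from consistency of the order, to consistency of the estimated profit, to the joint decision. Their appendices were not available to us, so our comparison rests on their main text. Example 1 shows that a route beginning with convergence of the order needs an additional hypothesis. A route through distribution functions needs a stability inequality for the profit, a bound for the empirical distribution function, and a passage from average to pointwise accuracy. Our proof uses only that last passage, together with the variance of a sample mean.

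## 5. Conclusion

The asymptotic optimality of generative pricing and inventory decisions follows from the fact that a Lipschitz error with small mean cannot have a tall spike. Bound (2) is explicit, although we make no claim that its rate is optimal.

### 5.1. Extensions and Future Work

The argument uses almost nothing specific to the newsvendor. Let $\mathcal A$ be a compact Euclidean set of decisions that do not affect demand. Allow prices and demands to be vectors, and replace $\Pi$ by a payoff $g(z,a,d)$ with $a\in\mathcal A$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 and the Lipschitz condition in Assumption 3 hold, and that $g$ is bounded and Lipschitz. If one batch of draws is used for all $z$, then for every compact $\mathcal K\subset\mathcal Z$,*
$$
\mathbb E\sup_{(z,a)\in\mathcal K\times\mathcal A}|\hat\pi(z,a)-\pi(z,a)|\to0 .
$$

Take $\mathcal K=\{x\}\times\mathcal P$ and apply (5) below. It follows that, with shared draws, optimizing over a whole compact price set is asymptotically optimal, with no grid. The same holds for several products with bounded demands and cross-price effects, an extension proposed by GLZ. Sharp rates for particular generative models are left for future work.

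## Appendix A. Proof of the Main Theorem

### A.1. Proof of Lemma 1

Fix $z$, and let $\eta_1,\dots,\eta_M$ be the draws used at $z$. Using these same draws, define the error in estimated sales at any $z'\in\mathcal Z$ and $q'\ge0$ by
$$
h(z',q')=\left|\frac1M\sum_{m=1}^M\min\{q',\hat G_n(z',\eta_m)\}-\mathbb E\min\{q',G^*(z',\eta)\}\right|.
$$
Demands lie in $[0,C]$, so $h(z,q)=h(z,C)$ for $q\ge C$. By (1), $H(z)\le\kappa\sup_{0\le q\le C}h(z,q)$.

*The error is small on average.* Given $S_n$, the first term in $h(z',q')$ is an average of $M$ independent variables in $[0,C]$. Its standard deviation is thus at most $C/\sqrt M$. Its mean differs from the second term by at most $C\int|\hat f_n(y\mid z')-f(y\mid z')|\,dy$. Hence, by Tonelli's theorem,
$$
I:=\int_{\mathcal Z}\int_0^Ch(z',q')\,dq'\,\mu(dz')\qquad\text{satisfies}\qquad\mathbb EI\le C^2\big(\tau_n+M^{-1/2}\big). \tag{3}
$$

*The error has no spikes.* Fix $q\in[0,C]$. Consider the box of points $(z',q')\in\mathcal Z\times[0,C]$ with $\|z'-z\|\le\delta/L$ and $|q'-q|\le\delta$. Its measure under $\mu(dz')\,dq'$ is at least $\delta\,m_\delta(z)$, which is positive by Assumption 2.

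Moving from $(z,q)$ to a point of the box changes both arguments of each minimum by at most $\delta$, by Assumption 3. Each of the two terms in $h$ therefore changes by at most $\delta$, and $h(z,q)\le2\delta+h(z',q')$. Averaging over the box gives
$$
h(z,q)\le2\delta+\frac{I}{\delta\,m_\delta(z)}. \tag{4}
$$

The right side of (4) does not depend on $q$. Taking the supremum over $q$, then expectations, and using (3) proves (2). Letting $n,M\to\infty$ and then $\delta\to0$ gives $\mathbb EH(z)\to0$. ∎

### A.2. Proof of Theorem 3

Let $\Delta=\max_{p\in\tilde{\mathcal P}}H(x,p)$. For every $p\in\tilde{\mathcal P}$ and $q\ge0$,
$$
\pi(x,p,q)\le\hat\pi(x,p,q)+\Delta\le\hat\pi(x,\tilde p,\tilde q)+\Delta\le\pi(x,\tilde p,\tilde q)+2\Delta. \tag{5}
$$
Finally, $\Delta\le\sum_{p\in\tilde{\mathcal P}}H(x,p)$, and this finite sum tends to zero in mean by Lemma 1. ∎

## Appendix B. Proofs of the Other Results

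### B.1. Proof of Theorem 1

(a) This is Theorem 3 for the grid $\{p\}$.

(b) Fix $\epsilon>0$. The set of $q\in[0,C]$ at distance at least $\epsilon$ from $Q^*(z)$ is compact. If it is empty, there is nothing to prove. Otherwise the continuous function $\pi(z,q^*(z))-\pi(z,q)$ has a minimum $\gamma>0$ on it. Since $\hat q(z)\in[0,C]$,
$$
\mathbb P\{\operatorname{dist}(\hat q(z),Q^*(z))\ge\epsilon\}\le\mathbb ER(z)/\gamma\to0 .
$$

(c) Put $D=G^*(z,\eta)$. By (1), $\pi(z,\cdot)$ is concave with right derivative $(p-c)-(p-s)\mathbb P(D\le q)$. Suppose $a<b$ are both maximizers. Then $\mathbb P(D\le q)=\rho(p)\in(0,1)$ on $[a,b)$. So the events $\{D\le a\}$ and $\{D\ge b\}$ have positive probability, while $\mathbb P(a<D<b)=0$.

By the intermediate value theorem, the open set $\{t:a<G^*(z,t)<b\}$ is nonempty. It therefore has positive Gaussian measure, a contradiction. ∎

### B.2. Proof of Theorem 2

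The functions $\hat\pi(z,\cdot)$ and $\pi(z,\cdot)$ differ by at most $H(z)$ at every point, and hence so do their maxima. Apply Lemma 1. ∎

### B.3. Proof of Corollary 1

The set $\mathcal P$ is compact, because it is bounded and the support $\mathcal Z$ is closed. Divide $[c,p_{\max}]$ into $J$ closed intervals of equal length. From each interval that meets $\mathcal P$, put its largest point of $\mathcal P$ in the grid.

Given $p\in\mathcal P$ and $q\ge0$, let $p'\ge p$ be the grid point of an interval containing $p$. Set $\ell=L(p'-p)$ and $q'=(q-\ell)^+$. The demands $d=G^*(x,p,\eta)$ and $d'=G^*(x,p',\eta)$ satisfy $d'\ge(d-\ell)^+$. Checking the cases $q\ge\ell$ and $q<\ell$ gives $\min(q',d')\ge\min(q,d)-(q-q')$. By (1),
$$
\Pi(d',p',q')\ge\Pi(d',p,q')\ge\Pi(d,p,q)-(p-c)(q-q').
$$
The loss $(p-c)(q-q')$ is at most $L(p_{\max}-c)^2/J\le\epsilon$. Taking expectations shows that the grid optimum is within $\epsilon$ of the full optimum. Theorem 3 completes the proof. ∎

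### B.4. Proof of Proposition 1

Choose a probability measure $\lambda$ with support $\mathcal A$, for instance by placing positive masses on a countable dense subset. Put $\nu=\mu\otimes\lambda$ and $h=|\hat\pi-\pi|$. The argument for (3) gives
$$
\mathbb E\int h\,d\nu\le\|g\|_\infty\big(\tau_n+M^{-1/2}\big).
$$
Moreover, $h$ is $\Lambda$-Lipschitz in $(z,a)$, where $\Lambda$ depends only on $L$ and the Lipschitz constant of $g$.

Cover $\mathcal K\times\mathcal A$ by finitely many balls of radius $\delta/2$ centered in it, and let $m>0$ be the smallest of their $\nu$-measures. Every ball of radius $\delta$ centered in $\mathcal K\times\mathcal A$ contains one of them. Averaging as in (4) gives
$$
\sup_{\mathcal K\times\mathcal A}h\le\Lambda\delta+\frac1m\int h\,d\nu .
$$
Take expectations, let $n,M\to\infty$, and then let $\delta\to0$. ∎
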